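# Distributed Learning in POMDPs with Linear Controller Values: Polynomial Samples, Few Rounds, and a Lower Bound on Bits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $M$ clients that learn a shared episodic POMDP of horizon $H$, given a known $d$-dimensional feature map of the history. We assume that a finite-state controller and all its one-step deviations have Q-functions that are linear in the features, up to a polynomially small uniform error. We assume no coverage, observability or low-rank dynamics. Our algorithm, which is not computationally efficient, matches the controller's value to within $\epsilon$ using $\widetilde O(d^7H^7/\epsilon^2)$ episodes, divided evenly among the clients, in $\widetilde O(dH)$ rounds. These bounds do not depend on the number of states, observations, actions or controller nodes. If the assumption holds for every controller, the output is near-optimal among all history-dependent policies. The clients upload raw episodes, and we show that short messages cannot replace them in general. On two-step instances with $e^{\Theta(d)}$ actions and exactly linear controller values, any super-constant speedup with subexponentially many clients requires $e^{\Omega(d)}$ bits.

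**Keywords:** partially observable Markov decision process, linear realizability, linear speedup, communication complexity

## 1 Introduction

In a Partially Observable Markov Decision Process (POMDP), an agent acts on a history of observations and never sees the state. Practical solvers compress this history into a feature vector and train on many copies of the environment at once [20].

Zhang, Salgia and Chi [1] proposed a theory of this pipeline. Taking the features as known and the Q-functions as linear in them, they analyze a distributed actor-critic method whose sample and communication costs do not involve the observation space. Their bound depends on a likelihood ratio $\kappa$ between whole trajectories, which can be exponential in the horizon. It also needs two eigenvalue conditions and has an approximation floor. They ask whether exploration can improve such constants.

Their linearity assumption also needs care. Read literally, it covers every history-dependent policy, and it then allows at most $d$ history-action pairs per step at which future behavior matters (Remark 2). In a tabular POMDP, the quantity that is linear in the belief is the value of a *controller* that starts afresh from the present step [12]. The optimal Q-function is a maximum of many such functions, so it is convex and usually not linear.

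This leaves two questions. *Do linear controller values alone make a POMDP learnable? If so, can clients share the work with little communication?* We show that they do make it learnable, that few rounds suffice, and that few bits do not.

### 1.1 Contributions

- *Algorithm:* We give a distributed algorithm that competes with any finite-state controller whose one-step deviations have nearly linear Q-functions (Assumption 1). It uses the feature map as a known function and takes exponential computation.
- *Complexity:* Each client runs $\widetilde O(d^7H^7/(M\epsilon^2)+dH)$ episodes in $\widetilde O(dH)$ rounds (Theorem 1). No coverage or eigenvalue constant appears. With exponentially many actions, attaining this speedup can require as many bits as a raw observation contains, up to polynomial factors (Theorem 2).
- *Technique:* The Bellman backup of an estimated value need not be linear here, so regression can be badly biased. We show that each bias observed on-policy yields a linear constraint which the true parameters satisfy and the current guess violates. Only $\widetilde O(dH)$ such events can occur.

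### 1.2 Related Work

**Partially observable RL.** Polynomial guarantees are known under revealing observations [8], value link functions with a bilinear structure [9], states disclosed in hindsight [10], and low-rank decodable models [11]. Each of these restricts the dynamics or the feedback. Our assumption concerns values only, and the law of the next observation may have exponential rank (Remark 3).

**Linear realizability.** For MDPs in which every memoryless policy has a linear Q-function, Weisz, György and Szepesvári [2] gave the first polynomial online bound. Later work addresses computation [4, 5]. The proof in [2] shows that skipping the states where actions do not matter leaves a linear MDP. That reduction fails under partial observability (Remark 3). To our knowledge, Theorem 1 is the first extension of their result to POMDPs.

| Algorithm | Setting | Main assumptions | Total samples |
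|---|---|---|---|
| DPAC [1] | POMDP | linear $Q^\pi$ for all $\pi$, coverage, eigenvalue bounds | $\mathrm{poly}(\kappa,\dots)/\epsilon^4$ episodes |
| OMLE [8] | POMDP | tabular, revealing | polynomial in $\lvert\mathcal S\rvert,\lvert\mathcal O\rvert,\dots$ |
| SkippyEleanor [2] | MDP | linear $Q^\pi$ for memoryless $\pi$ | $\widetilde O(d^7H^{11}/\epsilon^2)$ steps |
| Algorithm 1 | POMDP | linear one-step deviations | $\widetilde O(d^7H^7/\epsilon^2)$ episodes |

Table 1: Comparison with the closest guarantees.

We borrow several ideas. From [2] we take the guessing of a small spanning set of parameters, the use of differences of policies to produce linear functions, and learning from failed consistency checks. Global optimism comes from [6], point-based backups from [13], and barycentric spanners from [15]. Our counting argument follows [7]. Replaying one sample in other situations is familiar from MDPs with exogenous inputs [14]. Cuts have also been used under linear Bellman completeness [23].

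**Distributed learning.** Federated learning of linear MDPs is possible with logarithmic communication and no sharing of trajectories [18]. Reward-free exploration with polynomially many agents needs nearly $H$ rounds even in tabular MDPs [19]. Our lower bound embeds the hide-and-seek problem of Shamir [16], for which strong communication bounds are known [17]. The embedding is our contribution, and we include a short proof of the bound it needs.

## 2 Problem Formulation

**Notations.** $\widetilde O$ hides powers of $\log(2dH/(\epsilon\delta))$. We write $[K]=\{1,\dots,K\}$ and $\|v\|_\Lambda^2=v^\top\Lambda v$. All maps are measurable.

**The POMDP Model.** The action space $\mathcal A$ is finite, and the observation space $\mathcal O$ is a standard Borel space. At step $h\in\{0,\dots,H-1\}$, the history together with the current action is a *pair*
$$x_h=(o_0,a_0,\dots,o_h,a_h)\in\mathcal X_h .$$
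We take $o_0$ to be fixed, which costs at most one dummy step. Given $x_h=x$, the reward $r\in[0,1]$ and the next observation $o$ follow an unknown kernel. We call $e=(x,r,o)$ a *transition*, and write $(x,o,a)$ for the extended pair.

The kernel is fixed on all of $\mathcal X_h$; a history of probability zero may be assigned any belief. The value $V^\pi$ is the expected total reward, and $V^\star$ is its supremum over history-dependent policies. Discounting can be absorbed into the rewards.

**Finite-state Controllers.** A controller $\sigma$ with $K$ nodes consists of an initial action, an initial node, and maps $\sigma_{h+1}:[K]\times\mathcal O\to\mathcal A\times[K]$. In node $u$, on seeing $o$, it picks the next action and node $(a',u')=\sigma_{h+1}(u,o)$. Its Q-functions are $Q_H^{\sigma,u}=0$ and
$$Q_h^{\sigma,u}(x)=\mathbb E\big[r+Q_{h+1}^{\sigma,u'}(x,o,a')\mid x\big].$$
The case $K=1$ gives memoryless policies.

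**Linear Function Approximation.** The learner knows bounded maps $\phi_h:\mathcal X_h\to\mathbb R^d$, and we set $\phi_H=0$. A function on $\mathcal X_h$ is *$\xi$-linear* if it is uniformly within $\xi$ of some $\langle\phi_h(\cdot),\theta\rangle$.

**Assumption 1 (Linear one-step deviations from $\sigma$).** *For every $h<H$ and all maps $a:\mathcal O\to\mathcal A$ and $u:\mathcal O\to[K]$, the function*
$$x\mapsto\mathbb E\big[r+Q_{h+1}^{\sigma,u(o)}(x,o,a(o))\mid x\big]\tag{1}$$
*is $\zeta$-linear.*

The learner does not know $\sigma$. The functions (1) include each $Q_h^{\sigma,u}$. Each of them is the Q-function of a $K$-node controller, so the assumption holds for every $\sigma$ if all $K$-node controllers have $\zeta$-linear Q-functions.

*Remark 1 (Examples).* The assumption holds with $\zeta=0$ in the following cases.

1. An MDP in which all memoryless policies have linear Q-functions, with $K=1$.
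2. A tabular POMDP whose feature coordinates span those of $\text{belief}\otimes e_a$, for every $K$. Indeed, a controller's value is the belief-average of its values from the hidden states. The features may have further, arbitrary coordinates, mixed in by an unknown invertible linear map.
3. The same features restricted to a finite set of "working" states, if the remaining states are never left and give no reward. Those states may be arbitrarily many, with arbitrary dynamics.

*Remark 2 (Why controllers).* Suppose that $Q_h^\pi$ is linear for every history-dependent $\pi$, and that $Q_h^\pi(x)\ne Q_h^{\pi'}(x)$. Follow $\pi'$ after $x$ and $\pi$ elsewhere. The resulting Q-function differs from $Q_h^\pi$ only at $x$, so the indicator of $x$ is linear. Indicators of distinct pairs are linearly independent, so at most $d$ such pairs exist.

*Remark 3 (No hidden low-rank model).* In the third example, take two actions and one working state, in which action 1 pays one and action 2 pays zero. With probability $1/2$ the episode starts in a failed state. Both cases first emit $t$ uniform bits $z$, and then a final word $w\in\mathbb F_2^t$. The word is uniform in the working state and uniform on $z^\perp$ otherwise.

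Here $d=2$, and the posterior of the working state is always at least $1/3$. The action therefore matters at every history, and nothing can be skipped. Yet for $z\neq0$ the laws $\mathbb P(w\mid z)=2^{-t}\big(1+\tfrac12(-1)^{\langle z,w\rangle}\big)$ are linearly independent.

**Distributed Optimization.** In each round, the server assigns policies to $M$ clients. They run independent episodes and report back.

## 3 Algorithm Design

Algorithm 1, *Splice-and-Cut*, keeps a list $\Pi_h$ of data-collecting policies for each step. It also keeps a set of linear constraints, called *cuts*, on a stack $P$ of parameter vectors.

Its inputs are $\epsilon,\delta\in(0,1)$ and an integer $1\le k\le d+1$. For large absolute constants $C$ and then $C'$, set
$$J=\Big\lceil Cd\log\tfrac{2dH}{\epsilon}\Big\rceil,\qquad R=3HJ,\qquad \tau=\frac{\epsilon}{4kH},\qquad \beta=\frac{\tau}{5\sqrt J},$$
$$\eta=\frac{\beta}{30k\sqrt J},\qquad \lambda=\frac{\beta^2}{225H^2d},\qquad n=\Big\lceil \frac{C'kdH^3}{\beta^2}\log\tfrac{2dH}{\epsilon\delta}\Big\rceil .$$

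> **Algorithm 1: Splice-and-Cut**
>
> Start with empty lists $\Pi_h$ and no cuts. Repeat at most $R$ times:
>
> 1. *Clients:* for each $h$ and each policy in $\Pi_h$, run $n$ new episodes and put their step-$h$ transitions in a new dataset $D_h$. Different $h$ use different episodes.
> 2. *Server:* evaluate every stack $P$ (Section 3.1). Among the feasible stacks that satisfy all cuts, choose one with the largest $\widehat V$. Let $\pi$ be its greedy policy.
> 3. *Clients:* run $n$ test episodes of $\pi$. If their average return is at least $\widehat V-\epsilon/2$, **return** $\pi$.
> 4. *Server:* if $U_h>4$ for some $h$, append $\pi$ to one such $\Pi_h$. Otherwise add the cuts (6) for all $h$ (Section 3.2).
>
> Abort if step 2 finds no stack or a list reaches length $J$.

**Preprocessing.** Let $\|\psi\|_h=\sup_x|\langle\phi_h(x),\psi\rangle|$ and $G=(1+4H/\eta)^d$. By Fact 1 in Appendix A, we may round the features and change coordinates so that:

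- $\phi_h$ takes at most $G$ values;
- $\|\phi_h\|_2\le1$ and $\|\psi\|_2\le\sqrt d\,\|\psi\|_h$ for all $\psi$;
- if $\zeta\le\eta$, the functions (1) are $2\eta$-linear.

For each feature value, fix one pair with that value and call it an *anchor*. Write $[x]$ for the anchor with the same feature as $x$. Also fix an $\eta$-net $\mathcal G_h$, in the norm $\|\cdot\|_h$, inside the ball $\{\|\psi\|_h\le2H\}$, with $|\mathcal G_h|\le G$.

### 3.1 Policy Evaluation

A controller has one parameter vector per node, and there may be too many to guess. We guess only $k$ vectors per step that span the others. A *stack* is $P=(p_{h,j})_{h<H,\,0\le j<k}$ with $p_{h,j}\in\mathcal G_h$, and we put $p_{H,j}=0$. For $c\in[-1,1]^{k-1}$, let
$$\psi_h(c)=p_{h,0}+\sum_{j=1}^{k-1}c_j\,(p_{h,j}-p_{h,0}).$$

For a function $y$ of a transition, define the design matrix, the uncertainty and the ridge prediction by
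$$\widehat\Lambda_h=\lambda I+\frac1n\sum_{e\in D_h}\phi_h(x_e)\phi_h(x_e)^\top,\qquad b_h(x)=\|\phi_h(x)\|_{\widehat\Lambda_h^{-1}},$$
$$(\mathcal R_hy)(x)=\phi_h(x)^\top\widehat\Lambda_h^{-1}\,\frac1n\sum_{e\in D_h}\phi_h(x_e)\,y(e).$$

Given $P$, we construct compact sets $\mathcal C_h$ backward from $\mathcal C_H=\{0\}$. For an anchor $q$ at step $h$ and an observation $o$, choose
$$(a^q(o),c^q(o))\in\operatorname*{argmax}_{a\in\mathcal A,\ c\in\mathcal C_{h+1}}\langle\phi_{h+1}(q,o,a),\psi_{h+1}(c)\rangle .$$
Ties are broken lexicographically, so this rule takes finitely many values. Define the target
$$y^q(x,r,o)=r+\big\langle\phi_{h+1}(x,o,a^q(o)),\ \psi_{h+1}(c^q(o))\big\rangle .\tag{2}$$
The continuation is *chosen* by splicing $o$ onto the anchor $q$, but it is *valued* at the sample's own pair $x$. For fixed $q$ the choice depends on $o$ alone, as in (1).

Let $\mathcal C_h$ be the set of $c\in[-1,1]^{k-1}$ such that $\|\psi_h(c)\|_h\le2H$ and
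$$\langle\phi_h(q),\psi_h(c)\rangle\le(\mathcal R_hy^q)(q)+\beta\,(1+b_h(q))\quad\text{for all anchors }q.\tag{3}$$
If some $\mathcal C_h$ is empty, the construction stops and $P$ is *infeasible*. Otherwise put
$$\widehat Q_h(x)=\max_{c\in\mathcal C_h}\langle\phi_h(x),\psi_h(c)\rangle,\qquad \widehat V=\max_a\widehat Q_0(o_0,a).$$

### 3.2 Policy Improvement

The greedy policy maximizes $\widehat Q_h$ at the actual history. Let $E_h$ be the step-$h$ transitions of its test episodes, and let
$$U_h=\frac1n\sum_{e\in E_h}b_h(x_e)^2.$$
A large $U_h$ means that the policy has found a new feature direction. If all $U_h$ are small and the test fails, some regression was biased.

To locate the bias, we freeze the choices $(a^q,c^q)$ of the selected stack and let the parameter vector vary:
$$y^q_0[v](e)=r+\langle\phi_{h+1}(x,o,a^q(o)),v\rangle,$$
$$y^q_j[v](e)=c^q_j(o)\,\langle\phi_{h+1}(x,o,a^q(o)),v\rangle\qquad(1\le j<k).$$
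These components satisfy
$$y^q=y_0^q[p_{h+1,0}]+\sum_{j\ge1}y_j^q[p_{h+1,j}-p_{h+1,0}].\tag{4}$$
The measured bias of component $j$ is
$$\ell_{h,j}(v)=\frac1n\sum_{e=(x,r,o)\in E_h}\Big(\big(\mathcal R_h\,y_j^{[x]}[v]\big)(x)-y_j^{[x]}[v](e)\Big).\tag{5}$$
It is affine in $v$ for $j=0$ and linear for $j\ge1$. The cuts require every later stack $P'$ to satisfy
$$|\ell_{h,0}(p'_{h+1,0})|\le3\beta,\qquad |\ell_{h,j}(p'_{h+1,i}-p'_{h+1,0})|\le3\beta\quad(1\le i,j<k).\tag{6}$$

## 4 Main Results with Discussion

### 4.1 Samples and Rounds

**Theorem 1 (Guarantee for Algorithm 1).** *Let $\sigma$ be a $K$-node controller, and let $\min\{K,d+1\}\le k\le d+1$. Suppose that Assumption 1 holds with*
$$\zeta\le\eta=\frac{\epsilon}{600k^2HJ}.$$
*With probability at least $1-\delta$, Algorithm 1 returns a policy $\pi$ with $V^\pi\ge V^\sigma-\epsilon$. It uses at most $2R=O(dH\log(2dH/\epsilon))$ rounds, and each client runs*
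$$\widetilde O\Big(\frac{k^3d^4H^7}{M\epsilon^2}+dH\Big)$$
*episodes.*

The choice $k=d+1$ is always valid, so $K$ need not be known.

**Corollary 1 (Global Optimality).** *Suppose that every finite-state controller has $\zeta$-linear Q-functions, where $\zeta\le\eta$ for $k=d+1$. Then with probability at least $1-\delta$, Algorithm 1 returns $\pi$ with $V^\pi\ge V^\star-2\epsilon$. Each client runs $\widetilde O(d^7H^7/(M\epsilon^2)+dH)$ episodes.*

*Remark 4 (Interpretation of Theorem 1).* The linearity assumption of [1] implies the hypothesis of Corollary 1. Relative to that work, the coverage and eigenvalue constants and the actor's approximation floor disappear. The rate improves from $\epsilon^{-4}$ to $\epsilon^{-2}$, and the number of rounds becomes logarithmic in $1/\epsilon$. We pay in computation and message size. Exact planning is already PSPACE-hard in tabular POMDPs [21].

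*Remark 5 (The deviations are needed).* For an MDP and an optimal memoryless $\sigma$, requiring linearity of $\sigma$ alone means that $Q^\star$ is linear. That problem can need exponentially many samples [3]. Adding the one-step deviations gives $\widetilde O(d^4H^7/\epsilon^2)$ episodes, by Theorem 1 with $k=1$. This has a weaker linearity assumption and a smaller bound than [2], although our preprocessing uses the whole feature map.

### 4.2 Bits

The clients in Algorithm 1 upload their episodes. To ask whether this is necessary, we allow any randomized interactive protocol. Clients write bits on a public board, and the board and public coins determine who writes next and when to stop. The server outputs a policy from the board and its coins. Clients may run episodes adaptively, and neither rounds nor computation are limited.

**Theorem 2 (Speedup Requires Long Messages).** *Let $d$ be a multiple of 4, let $6\le A\le e^{d/32}$ be an integer, and let $0<\epsilon\le1/20$. There is a family of POMDPs with $H=2$, $A$ actions, $A$-bit observations and a common known feature map of dimension $d$, with the following properties.*

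1. *Every controller has exactly linear Q-functions.*
2. *$O(\log A/\epsilon^2)$ pooled episodes suffice to find an optimal policy with probability at least $2/3$.*
3. *Suppose that $M$ clients each run at most $T$ episodes and write at most $B$ bits in total. If the output is $\epsilon$-optimal with probability at least $2/3$ on every instance, then*
$$B\ \ge\ \frac{A\,e^{-200T\epsilon^2}}{1024\,M^3}.\tag{7}$$

*Remark 6 (Speedup Effect).* Take $A=\lfloor e^{d/32}\rfloor$ with $d$ large. If $M,B\le A^{1/8}$, then (7) forces $T=\Omega(d/\epsilon^2)$. Up to a constant, one client could solve the problem alone with that many episodes.

Next take $\epsilon=1/d$ and a large enough $M=\mathrm{poly}(d)$. Theorem 1 gives $T=\widetilde O(d)$, and any protocol that matches it needs $B\ge A/\mathrm{poly}(d)$. Uploading the episodes is therefore optimal up to polynomial factors on this family.

*Remark 7 (Role of Partial Observability).* If the hidden state is revealed, the instances become linear MDPs of dimension $d$, for which trajectories need not be shared [18]. Hiding it makes the optimal value a convex function of the features with exponentially many independent pieces.

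## 5 Proof Outline

The lemmas are proved in Appendices B and C.

### 5.1 Samples and Rounds

We first identify a correct stack $P^\star$, with associated maps $\psi^\star_h$. Let $\xi=10k\eta=\beta/(3\sqrt J)$.

**Lemma 1 (Reference Stack).** *There are a stack $P^\star$ and vectors $c^u_h\in[-1,1]^{k-1}$ such that*
$$\big|\langle\phi_h(x),\psi_h^\star(c_h^u)\rangle-Q_h^{\sigma,u}(x)\big|\le3k\eta\quad\text{for all }h,u,x.\tag{8}$$
*Moreover, let $a(o)\in\mathcal A$, $g(o)\in[-1,1]$ and $c(o)\in[-1,1]^{k-1}$ take finitely many values, and write $\phi'=\phi_{h+1}(x,o,a(o))$. Then the conditional means, given $x$, of*
$$r+\langle\phi',p^\star_{h+1,0}\rangle,\qquad g(o)\langle\phi',p^\star_{h+1,i}-p^\star_{h+1,0}\rangle,\qquad r+\langle\phi',\psi^\star_{h+1}(c(o))\rangle$$
*are $\xi$-linear.*

Thus the choices made by a *wrong* stack still give linear regressions when they are valued with the *correct* vectors. This is why the cuts are valid.

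In a given iteration, let $\mathcal Y_h$ consist of the following targets, over all anchors $q$ and whenever they are defined:

- the target $y^q$ constructed from $P^\star$;
- the targets $y_0^q[p^\star_{h+1,0}]$ and $y_j^q[p^\star_{h+1,i}-p^\star_{h+1,0}]$, for $1\le i,j<k$, with choices $(a^q,c^q)$ constructed from any stack.

Write $\bar y(x)=\mathbb E[y\mid x]$ and $\Lambda_h=\lambda I+\sum_{\pi'\in\Pi_h}\mathbb E^{\pi'}[\phi_h\phi_h^\top]$.

**Lemma 2 (Concentration).** *With probability at least $1-\delta$, the following hold in every iteration and for every $h$.*

- (a) *$\widehat\Lambda_h\succeq\Lambda_h/2$.*
- (b) *$|(\mathcal R_hy)(x)-\bar y(x)|\le\xi+\beta\, b_h(x)$ for all $y\in\mathcal Y_h$ and all $x$.*
- (c) *The average test return is within $\beta$ of $V^\pi$.*
- (d) *Let $(y_q)_q$ be any of the families $y_0^q[p^\star_{h+1,0}]$ or $y_j^q[p^\star_{h+1,i}-p^\star_{h+1,0}]$ of the selected stack. The average of $y_{[x]}(e)-\bar y_{[x]}(x)$ over $E_h$ is at most $\beta/3$ in absolute value.*
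- (e) *If $\mathbb E^\pi\|\phi_h\|^2_{\Lambda_h^{-1}}<1$, then the average of $\|\phi_h\|^2_{\Lambda_h^{-1}}$ over $E_h$ is at most 2.*

The next three lemmas hold on this event.

**Lemma 3 (Optimism).** *In every iteration, $P^\star$ is feasible, satisfies all cuts, and has $\widehat V\ge V^\sigma-\beta$.*

**Lemma 4 (A Failed Test Gives a Deep Cut).** *If an iteration adds cuts, then its selected stack satisfies $\ell_{h,0}(p_{h+1,0})\ge\tau$ for some $h$, or $\ell_{h,j}(p_{h+1,j}-p_{h+1,0})\ge\tau$ for some $h$ and $j\ge1$.*

**Lemma 5 (Counting).** *Each list receives fewer than $J$ policies, and fewer than $2HJ$ iterations add cuts.*

*Proof of Theorem 1.* By Lemmas 3 and 5, the algorithm never aborts and returns within $R$ iterations. At that point, Lemmas 2(c) and 3 give
$$V^\pi\ge\widehat V-\epsilon/2-\beta\ge V^\sigma-\epsilon/2-2\beta\ge V^\sigma-\epsilon .$$
Each iteration has two rounds and at most $(HJ+1)n$ episodes. Since $n=\widetilde O(k^3d^2H^5/\epsilon^2)$, the total is $N=\widetilde O(k^3d^4H^7/\epsilon^2)$. Dividing each round evenly gives each client at most $N/M+2R$ episodes. ∎

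Corollary 1 follows by taking a controller with $V^\sigma\ge V^\star-\epsilon$, which exists by Fact 2.

### 5.2 Bits

In the hard instances, the observation is a random menu of actions. One unknown action appears slightly more often than the rest, and a good policy must identify it. This reduces Theorem 2 to the following statement.

**Lemma 6 (Hide-and-Seek).** *Each of $M$ clients holds $T$ independent vectors in $\{0,1\}^A$, where $A\ge6$. All coordinates are independent. Coordinate $f^\star$ has mean $1/2+\rho$ and the others have mean $1/2$. A $B$-bit protocol that identifies every $f^\star$ with probability at least $2/3$ satisfies*
$$B\ge \frac{A\,e^{-8T\rho^2}}{1024M^3}.$$

## 6 Conclusion and Future Work

With known features, linearity of a controller and its one-step deviations is enough to match that controller with polynomially many episodes. No coverage or observability is needed, and the work divides evenly among clients in few rounds. The size of the observations does not affect samples or rounds, but it can dictate the number of bits.

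Three questions remain open here. We have not optimized the exponents of $d$ and $H$. We do not know whether $\widetilde O(H)$ rounds suffice. Finally, the exponential bound in Theorem 2 uses exponentially many actions, so short messages may suffice when actions are few.

## References

[1] T. Zhang, S. Salgia, Y. Chi. Distributed policy optimization under partial observability: Tractability, linear speedup, and communication efficiency. 2024.

[2] G. Weisz, A. György, C. Szepesvári. Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. *NeurIPS*, 2023.

[3] G. Weisz, P. Amortila, C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*, 2021.

[4] Z. Mhammedi. Sample and oracle efficient reinforcement learning for MDPs with linearly-realizable value functions. arXiv:2409.04840, 2024.

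[5] Y. Ke, Z. Zhang, R. Wang. Frozen policy iteration: Computationally efficient RL under linear $Q^\pi$ realizability for deterministic dynamics. arXiv:2603.00716, 2026.

[6] A. Zanette, A. Lazaric, M. Kochenderfer, E. Brunskill. Learning near optimal policies with low inherent Bellman error. *ICML*, 2020.

[7] S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun, R. Wang. Bilinear classes: A structural framework for provable generalization in RL. *ICML*, 2021.

[8] Q. Liu, A. Chung, C. Szepesvári, C. Jin. When is partially observable reinforcement learning not scary? *COLT*, 2022.

[9] M. Uehara, A. Sekhari, J. Lee, N. Kallus, W. Sun. Provably efficient reinforcement learning in partially observable dynamical systems. *NeurIPS*, 2022.

[10] J. Lee, A. Agarwal, C. Dann, T. Zhang. Learning in POMDPs is sample-efficient with hindsight observability. *ICML*, 2023.

[11] H. Zhang, T. Ren, C. Xiao, D. Schuurmans, B. Dai. Provable representation with efficient planning for partially observable reinforcement learning. *ICML*, 2024.

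[12] R. Smallwood, E. Sondik. The optimal control of partially observable Markov processes over a finite horizon. *Operations Research*, 1973.

[13] J. Pineau, G. Gordon, S. Thrun. Anytime point-based approximations for large POMDPs. *JAIR*, 2006.

[14] S. Sinclair et al. Hindsight learning for MDPs with exogenous inputs. *ICML*, 2023.

[15] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.

[16] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.

[17] M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

[18] Z. Liang, H. Zhang, L. Xue. Provably efficient federated reinforcement learning with linear function approximation and logarithmic communication cost. arXiv:2609.00193, 2026.

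[19] I. Barnea, O. Levy, Y. Mansour. The horizon threshold in cooperative multi-agent reward-free exploration. arXiv:2602.01453, 2026.

[20] N. Rudin, D. Hoeller, P. Reist, M. Hutter. Learning to walk in minutes using massively parallel deep reinforcement learning. *CoRL*, 2022.

[21] C. Papadimitriou, J. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 1987.

[22] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

[23] Computationally efficient reinforcement learning under linear Bellman completeness. arXiv:2612.08768, 2026.

## A Preliminaries

**Fact 1.** *The preprocessing in Section 3 is possible.*

*Proof.* Work in the span of the features; a dimension below $d$ only improves our bounds. The features lie in the unit ball of the norm dual to $\|\cdot\|_h$. By the volume bound, a maximal $\eta/(2H)$-separated set of features in this norm has at most $G$ elements. Round every feature to its nearest element.

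A $\zeta$-approximation $\theta$ of a $[0,H]$-valued function has $\|\theta\|_h\le2H$. Rounding therefore adds at most $\eta$ to its error.

Now redefine $\|\cdot\|_h$ using the rounded features, and restrict to their span. By John's theorem, after a linear change of coordinates their symmetric convex hull lies between the Euclidean balls of radii $d^{-1/2}$ and $1$. This gives the two norm inequalities. The volume bound also gives $|\mathcal G_h|\le G$. ∎

**Fact 2.** *$V^\star$ is the supremum of $V^\sigma$ over finite-state controllers.*

*Proof.* It suffices to approximate a deterministic policy $\pi$. Its action at step $h$ is a function of $(o_1,\dots,o_h)$. Let $\mu$ be the law of the observations under uniformly random actions.

Finite unions of rectangles approximate every measurable set in $\mu$-measure. So for any $\gamma>0$ there are a finite partition of $\mathcal O$ and a policy $\pi'$, depending only on the cells observed so far, that agrees with $\pi$ outside a set of $\mu$-measure $\gamma$. The policy $\pi'$ is a finite-state controller.

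The exceptional set has probability at most $|\mathcal A|^H\gamma$ under $\pi$. Coupling the two policies until they disagree gives $|V^\pi-V^{\pi'}|\le H|\mathcal A|^H\gamma$. ∎

**Fact 3 (Matrix Chernoff [22]).** *Suppose that independent positive semidefinite $d\times d$ matrices have norm at most $L$ and that their sum has mean $I$. Then the sum is $\succeq I/2$ with probability at least $1-de^{-1/(8L)}$.*

## B Proofs for Algorithm 1

### B.1 Proof of Lemma 1

Fix $h<H$. For each node $u$, choose a $2\eta$-approximation $\theta^u$ of $Q_h^{\sigma,u}$. Then $\|\theta^u\|_h\le2H$.

Fix a node $u_0$. The differences $\theta^u-\theta^{u_0}$ span a space of dimension at most $\min\{K-1,d\}\le k-1$. Choose among them a basis of maximal volume. By Cramer's rule, every difference has coefficients in $[-1,1]$ in this basis. Padding with $u_0$ if necessary, we obtain nodes $u_1,\dots,u_{k-1}$ and vectors $c_h^u\in[-1,1]^{k-1}$ with
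$$\theta^u=\theta^{u_0}+\sum_jc_{h,j}^u\,(\theta^{u_j}-\theta^{u_0}).$$

Let $p^\star_{h,j}$ be a point of $\mathcal G_h$ nearest to $\theta^{u_j}$. It approximates $Q_h^{\sigma,u_j}$ within $3\eta$. The absolute weights of the $\theta^{u_j}$ in the display sum to at most $2k-1$. Hence the error in (8) is at most $2\eta+(2k-1)\eta\le3k\eta$.

For the second claim, the case $h=H-1$ only says that the mean reward is nearly linear, which is (1). Otherwise, use the nodes $u_j$ of step $h+1$ and abbreviate $Q^j=Q_{h+1}^{\sigma,u_j}(x,o,a(o))$.

For $S\subseteq\mathcal O$, let $F_S$ be the function (1) with action rule $a$, node $u_i$ on $S$, and node $u_0$ off $S$. Each $F_S$ is $2\eta$-linear. The first conditional mean is within $3\eta$ of $F_\emptyset$, so it is $5\eta$-linear.

Next,
$$F_S-F_\emptyset=\mathbb E\big[\mathbf 1_S(o)(Q^i-Q^0)\mid x\big].$$
The positive and negative parts of $g$ are each a finite convex combination of indicators, allowing the empty set. So $\mathbb E[g(o)(Q^i-Q^0)\mid x]$ is a difference of two convex combinations of the $F_S$, and is $4\eta$-linear. Replacing $Q^i$ and $Q^0$ by their approximations costs $6\eta$. The second mean is therefore $10\eta$-linear.

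The third mean is the sum of the first and $k-1$ means of the second kind, so it is $10k\eta$-linear. ∎

### B.2 Proof of Lemma 2

Condition on all earlier iterations. By the abort rule, $|D_h|\le Jn$.

*Part (a).* Multiply the summands of $\widehat\Lambda_h$ on both sides by $\Lambda_h^{-1/2}$, splitting $\lambda I$ into small deterministic pieces. Each summand then has norm at most $1/(n\lambda)$. By Fact 3, the failure probability is at most $de^{-n\lambda/8}$.

*Part (b).* The family $\mathcal Y_h$ is determined by $D_{h+1},\dots,D_{H-1}$, which are independent of $D_h$. Condition on those datasets and on the pairs $x_e$ for $e\in D_h$. There are at most $2k^2G^{kH+1}$ targets, each bounded by $4H$ in absolute value.

Fix $y\in\mathcal Y_h$. By Lemma 1, $\bar y=\langle\phi_h,\theta\rangle+m$ with $|m|\le\xi$. It follows that $\|\theta\|_2\le5H\sqrt d$.

Let $\omega_e=\phi_h(x)^\top\widehat\Lambda_h^{-1}\phi_h(x_e)/n$. The definition of $\widehat\Lambda_h$ and Cauchy–Schwarz give
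$$\sum_e\omega_e^2\le b_h(x)^2/n,\qquad \sum_e|\omega_e|\le\sqrt J\,b_h(x).\tag{9}$$
We have
$$(\mathcal R_hy)(x)-\langle\phi_h(x),\theta\rangle=-\lambda\,\phi_h(x)^\top\widehat\Lambda_h^{-1}\theta+\sum_e\omega_e\,m(x_e)+\sum_e\omega_e\big(y(e)-\bar y(x_e)\big).$$

In absolute value, the first term is at most $\sqrt\lambda\,\|\theta\|_2\,b_h(x)\le\beta b_h(x)/3$. The second is at most $\xi\sqrt J\,b_h(x)=\beta b_h(x)/3$. By Hoeffding's inequality and (9), the third exceeds $\beta b_h(x)/3$ with probability at most
$$p:=2\exp\big(-n\beta^2/(288H^2)\big).$$
That term depends on $x$ only through its feature, which takes at most $G$ values. Since $|m(x)|\le\xi$, part (b) fails with probability at most $2k^2G^{kH+2}p$.

*Parts (c)–(e).* Condition on everything before the test episodes. By Hoeffding's inequality, (c) and each of the at most $k^2$ statements in (d) fail with probability at most $p$. The variables in (e) lie in $[0,1/\lambda]$, so the scalar Chernoff bound gives failure probability at most $e^{-n\lambda/3}$.

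Finally, $\log G=O(d\log(2dH/\epsilon))$, and our parameters satisfy
$$\frac{n\beta^2}{H^2}\ge C'kdH\log\frac{2dH}{\epsilon\delta},\qquad n\lambda\ge\frac{C'}{225}\log\frac{2dH}{\epsilon\delta}.$$
For large $C'$, a union bound over $R$ iterations and $H$ steps completes the proof. ∎

### B.3 Proof of Lemma 3

Consider the construction for $P^\star$. We show by backward induction that $c_h^u\in\mathcal C_h$ for all $u$. By (8), this implies $\widehat Q_h\ge Q_h^{\sigma,u}-3k\eta$ for all $u$, an inequality that is trivial at $h=H$.

Assume that inequality at step $h+1$, and fix an anchor $q$. When $x=q$, the choices in (2) are the maximizing ones. Therefore
$$\overline{y^q}(q)=\mathbb E\big[r+\max_a\widehat Q_{h+1}(q,o,a)\mid q\big]\ \ge\ Q_h^{\sigma,u}(q)-3k\eta\ \ge\ \langle\phi_h(q),\psi_h^\star(c_h^u)\rangle-6k\eta .$$
Lemma 2(b) and $\xi+6k\eta=16k\eta\le\beta$ now give (3). Also $\|\psi_h^\star(c_h^u)\|_h\le H+3k\eta\le2H$. So $c_h^u\in\mathcal C_h$. At $h=0$ we obtain $\widehat V\ge V^\sigma-3k\eta\ge V^\sigma-\beta$.

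Cuts are added only when all $U_h\le4$. The average of $b_h$ over $E_h$ is then at most 2. When (5) is evaluated at the vectors of $P^\star$, all its targets belong to that iteration's $\mathcal Y_h$. By Lemma 2(b) and (d), its absolute value is at most $\xi+2\beta+\beta/3\le3\beta$. ∎

### B.4 Proof of Lemma 4

Consider a test episode with transitions $e_h=(x_h,r_h,o_{h+1})$. The pairs $x_h$ and $[x_h]$ have the same feature, so (3) gives
$$\widehat Q_h(x_h)\le(\mathcal R_hy^{[x_h]})(x_h)+\beta\,(1+b_h(x_h)).$$
The greedy policy maximizes over all actions and all $c\in\mathcal C_{h+1}$ at the actual history. The anchor's choice is one candidate, so
$$r_h+\widehat Q_{h+1}(x_{h+1})\ge y^{[x_h]}(e_h).$$

Subtract the second inequality from the first and sum over $h$. The left side telescopes to $\widehat V-\sum_hr_h$. Average over the test episodes. Since the test failed and all $U_h\le4$, identity (4) yields
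$$\frac\epsilon2<3\beta H+\sum_{h<H}\Big(\ell_{h,0}(p_{h+1,0})+\sum_{j\ge1}\ell_{h,j}(p_{h+1,j}-p_{h+1,0})\Big).$$
As $3\beta H\le\epsilon/4$, one of the $kH$ terms is at least $\epsilon/(4kH)=\tau$. ∎

### B.5 Proof of Lemma 5

*Lists.* Suppose that $\pi$ is appended to $\Pi_h$. Then $U_h>4$, so Lemma 2(a) and (e) give $\mathbb E^\pi\|\phi_h\|^2_{\Lambda_h^{-1}}\ge1$. Since $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$, the determinant of $\Lambda_h$ at least doubles. So $J$ additions would imply
$$2^J\le(1+J/\lambda)^d.\tag{10}$$

*Cuts.* Label each iteration that adds cuts by a step $h$ from Lemma 4, and by whether $j=0$ or $j\ge1$. There are $2H$ labels. Suppose that $J$ iterations share a label, and number them $t=1,\dots,J$ in order.

Write the large term of iteration $t$ as $\langle w_t,v_t\rangle$, where $w_t$ is the coefficient vector of $\ell_{h,j}$. Here $v_t=(1,p_{h+1,0})$ if $j=0$, and $v_t=p_{h+1,j}-p_{h+1,0}$ otherwise. These vectors have dimension at most $d+1$, and $\|v_t\|_2\le4H\sqrt d$.

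Replacing $v_t$ by a unit vector gives targets bounded by $\sqrt2$. By (9) and $U_h\le4$, it follows that $\|w_t\|_2\le\sqrt2\,(2\sqrt J+1)\le5\sqrt J$.

Lemma 4 and the cuts (6) give
$$\langle w_t,v_t\rangle\ge\tau,\qquad|\langle w_s,v_t\rangle|\le3\beta\quad(s<t).$$
Let $\mu=\tau^2/(32H^2d)$ and $\Sigma_t=\mu I+\sum_{s<t}w_sw_s^\top$. Then
$$\|v_t\|^2_{\Sigma_t}\le\tau^2/2+9\beta^2J\le\tau^2.$$
By Cauchy–Schwarz, $\|w_t\|_{\Sigma_t^{-1}}\ge1$. So the determinant at least doubles at each $t$, and
$$2^J\le(1+25J^2/\mu)^{d+1}.\tag{11}$$

The right sides of (10) and (11) have logarithm $O(d\log(2JdH/\epsilon))$. Both inequalities are therefore false when the constant $C$ in $J$ is large enough. ∎

## C Proofs for the Communication Lower Bound

### C.1 Proof of Lemma 6

Draw $f^\star$ uniformly. By averaging, we may fix all coins so that the average success probability is still at least $2/3$. Let $Y$ be the transcript. Let $\mathbb P_f$ be the law when $f^\star=f$, and let $\mathbb P_0$ be the law with all coordinates fair.

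Under $\mathbb P_0$, the output equals a uniformly drawn $f$ with probability $1/A\le1/6$. Hence
$$\frac1A\sum_f\mathrm{TV}(\mathbb P_f^Y,\mathbb P_0^Y)\ge\frac12.\tag{12}$$

Let $X_{m,f}$ be the $T$ bits that client $m$ holds in coordinate $f$. Let $Z_{m,f}$ be their likelihood ratio, biased against fair. Then $\mathbb E_0Z_{m,f}=1$ and
$$W:=\mathbb E_0Z_{m,f}^2=(1+4\rho^2)^T\le e^{4T\rho^2}.$$

The inputs that produce a given transcript form a product set across clients. The clients' inputs thus remain independent given $Y$, and
$$\frac{\mathbb P_f(Y)}{\mathbb P_0(Y)}=\prod_mL_{m,f},\qquad L_{m,f}=\mathbb E_0[Z_{m,f}\mid Y].$$
For nonnegative numbers, $(1-\prod_mL_m)_+\le\sum_m|1-L_m|$. Therefore
$$\mathrm{TV}(\mathbb P_f^Y,\mathbb P_0^Y)\le\sum_m\mathbb E_0|L_{m,f}-1|.$$

Put $\Gamma=8MW$ and split $Z=\min\{Z,\Gamma\}+(Z-\Gamma)_+$. Apply Pinsker's and Jensen's inequalities to the first part, and $\mathbb E_0(Z-\Gamma)_+\le W/\Gamma$ to the second. With mutual information $I_0$ taken under $\mathbb P_0$ in nats, this gives
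$$\mathbb E_0|L_{m,f}-1|\le\Gamma\sqrt{I_0(X_{m,f};Y)}+2W/\Gamma .$$

The $X_{m,f}$ are independent under $\mathbb P_0$, and $Y$ takes at most $2^B$ values. So $\sum_{m,f}I_0(X_{m,f};Y)\le B$. Cauchy–Schwarz and (12) now give
$$\frac12\le8MW\sqrt{MB/A}+\frac14 .$$
Hence $B\ge A/(1024M^3W^2)$, as claimed. ∎

### C.2 Proof of Theorem 2

*Construction.* Let $L=d/4$. By Hoeffding's inequality, a uniform word in $[4]^L$ agrees with a fixed word in more than $L/2$ positions with probability at most $e^{-L/8}$. Since $A\le e^{L/8}$, a greedy choice gives words $w_1,\dots,w_A$ that pairwise agree in at most $L/2$ positions.

The action set is $[A]$, and the instance is indexed by $f^\star\in[A]$. Put $\rho=5\epsilon$.

The first action $f$ gives no reward and leads to the state $(i,v,o)$. Here $i$ is uniform on $[L]$ and $v=w_f(i)$. The *menu* $o\in\{0,1\}^A$ is drawn independently of $(f,i)$, with the law in Lemma 6. Only $o$ is observed.

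The second action $g$ pays $\mathbf 1\{w_g(i)=v\}$ if $o_g=1$, and pays $1/2$ if $o_g=0$.

*Part 1.* Let $\phi_0(f)\in\mathbb R^{d}$ be the distribution of $(i,v)$ after action $f$. Let $\phi_1(f,o,g)$ be the conditional mean reward, padded with zeros. Neither map depends on $f^\star$.

The Q-function at step 1 is a coordinate of $\phi_1$. From any node, a controller plays some $g(o)$, and its Q-function at step 0 is
$$\sum_{i,v}\phi_0(f)_{i,v}\ \mathbb E_o\big[r\big((i,v,o),g(o)\big)\big].$$
This is linear in $\phi_0(f)$.

*Part 2.* After $(f,o)$, any action $g\ne f$ has mean reward at most $1/2$. The action $g=f$ has mean reward $(1+o_f)/2$. So the best value after first action $f$ is
$$\frac34+\frac\rho2\,\mathbf 1\{f=f^\star\},$$
and playing $f^\star$ twice is optimal. By Hoeffding's inequality and a union bound, the most frequent item in $\lceil2\log(3A)/\rho^2\rceil$ menus is $f^\star$ with probability at least $2/3$.

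*Part 3.* A first action other than $f^\star$ loses at least $\rho/2=2.5\epsilon$. An $\epsilon$-optimal policy therefore starts with $f^\star$ with probability at least $0.6$, and so it identifies $f^\star$.

Give each client its $T$ menus in advance. It can then simulate all its episodes, however adaptively they are chosen, by drawing the indices $i$ with private coins. The learning protocol thus becomes a protocol for Lemma 6 with the same number of bits. Substituting $\rho=5\epsilon$ gives (7). ∎
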